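# The Cost of Teaching Rational Arms: A Cube-Root Law for Two-Sided Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-sided matching bandits, an arm ranks players reliably only after sampling each of them some number $n$ of times. With $N$ players and $K$ arms, the Round-Robin ETC algorithm of Zhang and Fang spends order $Kn$ rounds supplying these samples. We ask how much of this cost is necessary when Gale-Shapley involves each participant in at most $L$ proposals. Arms are assumed locally rational: they choose correctly once every current candidate has $n$ samples. For large $N$, $3\le L\le N$, small gaps and long horizons, every policy that cannot see the arms' rewards has worst-case arm regret $\Omega(\min\{N,LN^{1/3}\}\,n)$, even if it is centralized. A computationally unbounded policy with one public bit per round matches this, up to the additive cost of the players' own learning. For constant known $L$ we also determine the trade-off between the two sides, up to constants and the same additive cost: player regret $xn$ goes with arm regret $Nn/x^2$, for $1\le x\le N^{1/3}$.

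## 1 INTRODUCTION

When both sides of a matching market are learning, the proposing side has two jobs. Players must learn their own preferences, and they must supply the samples from which the arms learn theirs. We call the second job *teaching*.

Zhang and Fang [2024] model teaching without prescribing the arms' algorithm. Their $R$-rational arms may behave arbitrarily until they have enough samples, and choose correctly afterwards. Suppose the players' minimal gap is $\Delta$ and the arms' gaps are smaller by at most a known factor $D$. Then over $T$ rounds,
$$n=\lceil RD^2\log T/\Delta^2\rceil$$
samples per pair are enough. Round-Robin ETC teaches every arm about every player. The leading term of its regret bound, for players and arms alike, is $O(K\log T/\Delta^2+Kn)$.

Much of this teaching appears wasteful. Suppose the Gale-Shapley (GS) algorithm involves each participant in at most $L$ proposals; we call $L$ the *load*. If arms need samples only from the candidates they compare, all these proposals can be taught in $Ln$ rounds. The difficulty is that the players do not know in advance which proposals GS will make. We determine how far the term $Kn$ can be reduced.

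- **Lower bound.** For large $N$, $3\le L\le N$, small gaps and long horizons, the worst-case arm regret is $\Omega(\min\{N,LN^{1/3}\}\,n)$. This holds even for a central controller that knows $L$ and the players' utilities (Theorem 1a).
- **Trade-off.** In the same regime, let $1\le x\le\min\{N^{1/3},N/L\}$. Holding player regret below a small multiple of $xLn$ forces arm regret $\Omega(NLn/x^2)$ (Theorem 1b).
- **Matching policies.** With one public bit per round, and up to an additive $O(K\log T/\Delta^2)$, the first bound is attained without knowing $L$ (Theorem 2). The whole trade-off is attained when $L$ is a known constant (Theorem 3).

The lower bounds hold under the original rational condition. Their hard arms explore first and then commit, so they apply to policies that rely only on rationality, and not to policies tailored to, say, UCB arms. The upper bounds need the local form of the condition (Definition 1) and use exponential computation.

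### 1.1 RELATED WORK

Bandit learning in matching markets goes back to Das and Kamenica [2005] and Liu et al. [2020]. Logarithmic regret under two-sided uncertainty was obtained by Zhang and Fang [2024], by Pagare and Ghosh [2024] with a blackboard, and by Basu [2025] with shared flags. All three explore in round-robin order and pay a factor $K$.

The lower bounds closest to ours use change of measure. They cover serial dictatorships [Sankararaman et al., 2021], unstable or mismatched rounds under two-sided uncertainty [Basu, 2025, Chen et al., 2026], and identification [Athanasopoulos et al., 2026]. Xu et al. [2026] study regret trade-offs among the players of a serial dictatorship. Bounds of this kind hold for every consistent policy on one fixed market, so they measure the cost of *verifying* its outcome. In our model a policy tuned to one market verifies it with $O(Ln)$ rounds of teaching. Theorem 1a exceeds this by a factor of up to $N^{1/3}$.

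Teaching resembles interviewing. When only the total number of interviews counts, GS is 1-competitive [Rastegari et al., 2013, Bampis et al., 2024]. In certain random markets, polylogarithmically many interviews per agent or interview rounds give interim stability [Ashlagi et al., 2025, Babaioff et al., 2026]. We count parallel time on worst-case markets, and we know of no earlier tight bound for it in terms of the load.

Our lower bound combines pointer chasing [Nisan and Wigderson, 1993] with the switching method [McKay, 1981]. Our upper bound uses a leave-one-out count in the style of Gärtner and Welzl [2001]. Its pairing of closure under unions with the minimax theorem was suggested by Brakensiek and Guruswami [2025]. Signalling through observed matches appears in Kong and Li [2023].

Table 1: The teaching term in the regret. Upper bounds omit an additive $O(K\log T/\Delta^2)$.

| | Setting | Players | Arms |
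|---|---|---|---|
| Zhang and Fang [2024], leading term | rational, no observation | $O(Kn)$ | $O(Kn)$ |
| Theorem 1a | locally rational, centralized | unrestricted | $\Omega(\min\{N,LN^{1/3}\}n)$ |
| Theorem 2 | locally rational, public bit | $O(\min\{N,LN^{1/3}\}n)$ | $O(\min\{N,LN^{1/3}\}n)$ |
| Theorem 1b | locally rational, centralized | if below $\alpha xLn$ | $\Omega(NLn/x^2)$ |
| Theorem 3 | locally rational, public bit, $L$ known | $O(xL^2n)$ | $O(NLn/x^2)$ |

## 2 MODEL

We use the market of Zhang and Fang [2024], with $N\ge2$ players, $K\ge N$ arms and $T\ge2$ rounds. In each round every player pulls an arm, and each pulled arm accepts exactly one of its candidates. A matched pair $(j,k)$ obtains one *sample*: the two receive independent 1-subgaussian rewards with means $u_{jk},u^a_{kj}\in[0,1]$. Everyone else receives 0.

Preferences are strict. Let $\Delta_j$ be the smallest gap between two utilities of player $j$, let $\Delta=\min_j\Delta_j$, and let $\Delta^a$ be the smallest such gap at an arm. We assume $D\Delta^a\ge\Delta_j$ for all $j$. Policies know $N,K,T,R,D$ and may randomize.

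**Centralized Policies.** In the lower bound, one controller chooses all pulls and sees everything except the arms' rewards.

**One Public Bit.** In the upper bounds, each player sees her own reward and rejection indicator, and whether arm 1 was matched. This is weaker than observing the winning players.

### 2.1 REGRET AND LOAD

Let $M^*$ be the player-optimal stable matching, which is also arm-pessimal. The *regret* of a participant is $T$ times its utility in $M^*$, minus its expected total reward. This is player-optimal stable regret for players and arm-pessimal stable regret for arms. An arm's regret is at most the expected number of rounds with an unstable matching.

Let $P^*$ be the set of pairs $(j,k)$ such that $j$ weakly prefers $k$ to $M^*(j)$. Player-proposing GS makes exactly these proposals, in whatever order it is run. The *degree* of a set of pairs is the largest number of its pairs that share a participant. The *load* of the market is the degree of $P^*$, and it never exceeds $N$.

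### 2.2 ARMS' STRATEGIES

Let $\mathcal E^a$ be the event that, for every pair and every $i\le T$, the mean of the arm's first $i$ rewards has error less than $2\sqrt{\log T/i}$. Define $\mathcal E$ likewise for the players. By a union bound, each event fails with probability at most $2NK/T$.

**Definition 1** (Local rationality). *An arm is locally $R$-rational if, on $\mathcal E^a$, it accepts its best candidate whenever it has at least $R\log T/(\Delta^a)^2$ samples of each current candidate.*

The original condition makes this demand only after the arm has that many samples of *every* player. It therefore promises nothing about an arm in the first $NR\log T/(\Delta^a)^2$ rounds. Local rationality implies the original condition.

The two examples of Zhang and Fang, the empirical leader and UCB (with bonus $2\sqrt{\log T/i}$), are locally 16-rational. Indeed, on $\mathcal E^a$ their indices for a sufficiently sampled candidate of utility $u$ lie in $(u-\Delta^a/2,u+\Delta^a/2)$ and $(u,u+\Delta^a)$ respectively.

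For fixed $N,K,T,R,D,\Delta$, let $\mathcal M(L)$ be the class of markets with load at most $L$ and locally $R$-rational arms. In this class $n$ samples always meet the threshold of Definition 1.

## 3 THE RELAY MARKET

### 3.1 CHALLENGES AND SOLUTIONS

We want a long rejection chain whose course cannot be predicted. An arm can keep a preference hidden for long only if many players might propose to it. But whichever of them it accepts, the same incumbent is displaced, so the chain forgets where it came from.

We restore the uncertainty by letting each displaced incumbent set off a *line* of players, who try many arms in turn. Exactly one of these arms accepts, and it determines the next line.

A policy can also follow many lines speculatively. If different chains merged, speculative work would tend to flow into the true chain. We therefore make the hidden pointers a permutation.

### 3.2 CONSTRUCTION

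Fix positive integers $c,g,m,\mu$, with $\mu\le m$ and $m$ a multiple of 16. Put
$$w=gm,\qquad q=g\mu,\qquad d=w\mu=mq.$$

**Participants.** There are $c$ layers of $w$ arms called *gates*, and the layers are arranged in a cycle. Each gate $a$ has one player called its *keeper*, and a *line* of $m$ players $r_{a,1},\dots,r_{a,m}$ called *relays*. Every relay has her own *home* arm. There is also a *source* player and a *sink* arm. We mark $m$ gates of layer 0 as *terminal* and fix one of them, $a_0$.

This uses $cg\,m(m+1)+1$ players and equally many arms. Any further player has a further arm of her own as first choice.

**Links.** Each relay of line $a$ is assigned $q$ distinct gates of the next layer, so that every gate of that layer is assigned to $\mu$ relays of the line. To do this, list the $w$ gates cyclically $\mu$ times and cut the list into $m$ blocks. These relay-gate pairs are the *links*. Every line and every gate has $d$ links.

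**Players' lists.** The lists begin as follows and are completed in a fixed order.

- The source lists the home of $r_{a_0,1}$.
- The keeper of $a$ lists $a$. She next lists the sink if $a$ is terminal, and the home of $r_{a,1}$ otherwise.
- Relay $r_{a,i}$ lists her home, then her $q$ gates, then the home of $r_{a,i+1}$ if $i<m$.

**Arms' lists.** A *key assignment* $\kappa$ is a set of links, called *keys*, that contains exactly one link of every line and exactly one link of every gate. A gate ranks the relay of its key first, its keeper second, and the other players by number. A home arm ranks its own relay last. All remaining comparisons are fixed independently of $\kappa$.

Write $\pi(a)$ for the gate of the key of line $a$, and put $a_{i+1}=\pi(a_i)$.

**Utilities and strategies.** A player has utility 1 for her first choice and $1/2-(i-2)\Delta$ for her $i$-th choice, $i\ge2$. Arms use the same formula with $\Delta/D$ in place of $\Delta$. Rewards equal their means, which the model allows.

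If some candidate has fewer than $n$ samples at an arm, the arm accepts the lowest-numbered such candidate. Otherwise it accepts the best one. These arms are locally $R$-rational.

**Example 1.** *Take $g=\mu=1$ and $c=m$. There are about $m^3$ players and the load is 3. The rejection chain crosses the $m$ layers once, so following it takes order $mn$ rounds. Each gate has $m$ links, so teaching all links also takes order $mn$ rounds. Theorem 1 shows that no combination of the two approaches improves the order.*

### 3.3 REGRET ANALYSIS

**Theorem 1.** *There are absolute constants $\alpha>0$ and $N_0$ such that the following holds. Let $N_0\le N\le K$, $3\le L\le N$, $\Delta\le\min\{\frac1{2K},\frac D{2N}\}$ and $T\ge NLn$. Fix any centralized policy, which may know $L$ and the players' utilities.*

*(a) In some market of $\mathcal M(L)$, some arm has regret at least $\alpha\min\{N,LN^{1/3}\}\,n$.*

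*(b) Let $1\le x\le\min\{N^{1/3},N/L\}$. If every player has regret at most $\alpha xLn$ in every market of $\mathcal M(L)$, then in some market of $\mathcal M(L)$ some arm has regret at least $\alpha NLn/x^2$.*

*Proof Sketch.* Take $m\asymp x$ and draw $\kappa$ uniformly. The true chain passes through order $N/x^2$ lines. The first line whose key is unknown needs order $Ln$ rounds. Every later line is true with conditional probability $O(1/m)$.

Speculation therefore saves a constant fraction of the time only if a constant fraction of all links is sampled. That takes order $xLn$ rounds at a typical gate, during which its keeper is displaced. Meanwhile, each true gate whose key is unknown is missing its favorite player. The full proof is in Appendix A. □

## 4 ATTAINING THE LOWER BOUNDS

### 4.1 PLAYERS' STRATEGIES

The players first learn their own lists. They then use the public bit to let one player act as coordinator (Appendix B.3).

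A *session* repeats one matching for $\Theta(n)$ rounds, after which its designated pairs are *taught*. A few deliberate conflicts then reveal how each arm ranks its taught players. By König's edge-coloring theorem, a set of pairs of degree $\ell$ can be taught in $\ell$ sessions.

Fix a guess $\ell$ for the load and an integer $x\ge1$. Let $G$ consist of every player's top $\ell$ pairs. An arm is *heavy* if it is in more than $x\ell$ pairs of $G$, and *light* otherwise. We use the same words for its pairs. There are at most $H:=N/x$ heavy arms. We teach all light pairs first, so that the following notions can be computed.

**Sound sets.** Let $U\subseteq G$ consist of a nonempty prefix of each player's list.

- The last pair of a player's prefix is her *tip*.
- The *holder* of a light arm that appears in $U$ is the pair of $U$ it likes best.
- $U$ is *sound* if every holder is a tip.
- A tip that is not a holder is *loose*, and so is its player.

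Let $\mathcal F$ be the family of sound sets with degree at most $\ell$ and at most $H$ loose tips. If $\ell$ is at least the load, then $P^*\in\mathcal F$, because its loose players are those matched to heavy arms.

The *deficit* $\delta(U,E)$ is the number of loose players of $U$ whose prefix in $E$ is longer than in $U$.

**Walks.** A walk enlarges a sound set $U$. It starts with a loose player as the *current* player, and repeatedly adds the current player's next pair.

- If that pair is heavy, she remains current.
- If it is light and its arm already had a holder, the arm's less preferred of the two players becomes current.
- If it is light and its arm had no holder, the walk ends with no current player.

The walk also ends when the current player has no further pair in $G$. Finally, it ends as soon as it has added $2\ell$ pairs at one heavy arm. In that case we choose one of these $2\ell$ pairs uniformly and undo every step after it. A walk is only a computation and uses no rounds.

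**Algorithm 1** Teaching schedule, with $x=\lceil N^{1/3}\rceil$

For $\ell=1,2,4,\dots$:

1. If $x\ell\ge N$, teach every player's top $N$ pairs and return the GS matching.
2. Teach all light pairs of $G$. If $\mathcal F$ is empty, go to the next $\ell$.
3. Draw a union $U$ of $x$ members of $\mathcal F$ from a distribution that minimizes $\max_{E\in\mathcal F}\mathbb E\,\delta(U,E)$. Teach $U$.
4. While GS needs a proposal outside $U$ and fewer than $16x$ walks have been made for this $\ell$, walk from the player of the first such proposal and teach the new heavy pairs.
5. If GS finishes inside $U$, return its matching.

The players pull the returned matching until round $T$.

### 4.2 REGRET ANALYSIS

**Theorem 2.** *Suppose the arms are locally $R$-rational and the public bit is available. In a market of load $L$, Algorithm 1 gives every player and every arm regret*
$$O\Big(\frac{K\log T}{\Delta^2}+\min\{N,LN^{1/3}\}\,n\Big).$$
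*The same bound holds for the expected number of rounds whose matching is not $M^*$. Neither $L$ nor $\Delta$ needs to be known.*

**Theorem 3.** *Suppose the public bit is available. For every $L\le N$ and every integer $1\le x\le N^{1/3}$, there is a policy that, on $\mathcal M(L)$, gives every player regret $O(K\log T/\Delta^2+xL^2n)$ and every arm regret $O(K\log T/\Delta^2+NLn/x^2)$.*

The proofs are in Appendices B and C.

The term $K\log T/\Delta^2$ is at most $n$ when $RD^2\ge K$. In that case, under the hypotheses of Theorem 1, the minimax arm regret on $\mathcal M(L)$ is
$$\Theta\Big(\min\{N,LN^{1/3}\}\,\frac{RD^2\log T}{\Delta^2}\Big).$$
The minimax number of unstable rounds has the same order. If moreover $L$ is constant, Theorems 1b and 3 agree up to constants for every $x$ in their common range.

A policy that does not know the load cannot simply drop the public bit.

**Proposition 1.** *Let $N\ge3$ and $\Delta\le\min\{\frac1{2K},\frac D{2N}\}$, and suppose players see only their own rewards and rejections. Every policy gives some player regret at least $(N-1)n/4$ in a market of $\mathcal M(1)$, or at least $(T-n)/4$ in a market of $\mathcal M(N)$.*

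## 5 CONCLUSION

With locally rational arms and one public bit, the factor $K$ in the teaching cost of Round-Robin ETC can be replaced by $\min\{N,LN^{1/3}\}$. In the arms' worst-case regret it can be replaced by nothing smaller. Below this level, the players can gain only at the arms' expense.

Three questions remain open. Theorems 1b and 3 differ by a factor $L$ in the player regret. Step 3 of Algorithm 1 solves a game of exponential size, and we do not know an efficient policy with the same bound. We also do not know the optimal regret when $L$ is known but there is no public bit.

## A PROOF OF THEOREM 1

We make no attempt to optimize constants. Draw $\kappa$ uniformly. Put
$$h=\lceil g/8\rceil,\qquad s=ch,\qquad \epsilon=1/1152,$$
and assume $m\ge64/\epsilon$ and $s\ge256$.

Call the lines $a_0,\dots,a_{s-1}$ and their keys *critical*. Each layer has at most $h$ critical lines. Let $J\ge1$ be the least integer such that $a_{cJ}$ is terminal. It exists because $\pi$ is a permutation and $a_0$ is terminal. Call $\kappa$ *valid* if $h\le J\le8g-7$.

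### A.1 THE STABLE MATCHING

**Lemma 1.** *In $M^*$, the distinct gates $a_1,\dots,a_{cJ}$ are matched along their keys, and every other gate is matched to its keeper. The assignment $\kappa$ is valid with probability at least $3/4$, and then the load is at most $8q-5$.*

*Proof.* Let all players except the source propose first. Their first choices are distinct. The source then displaces $r_{a_0,1}$.

A displaced relay is rejected along every link that is not a key. If none of her links is a key, she displaces the next relay. So line $a_i$ runs until its key displaces the keeper of $a_{i+1}$. That keeper starts her own line, unless $a_{i+1}$ is terminal. In that case she takes the sink and GS ends. This proves the first claim.

Exactly $J$ lines per layer are started. A gate thus receives at most $1+J\mu$ proposals, and any other arm at most 2. A player makes at most $q+2$. For valid $\kappa$, all these numbers are at most $8q-5$.

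The map $\pi^c$ is a uniform permutation of layer 0. Hence $J$ is distributed as the position of the first of $m$ marked items in a random ordering of $w$ items. This gives $\Pr[J<h]\le(h-1)m/w\le1/8$ and $\mathbb EJ=\frac{w+1}{m+1}\le g$. By Markov's inequality, $\Pr[J-1\ge8g-7]\le\frac{g-1}{8g-7}\le1/8$. □

### A.2 WHAT THE POLICY CAN LEARN

Fix the policy's random bits. We introduce an observer who sees the run together with some extra information.

After each round, the links that have just received their $n$-th sample are *tested* one at a time. A test tells the observer whether the link is a key, and if so the key is *disclosed*. After each test, the following rules are applied one at a time until neither applies, with (ii) taking priority.

(i) If a line or gate has $d/4$ tested links and its key is undisclosed, disclose that key.

(ii) If at least $w/8$ but not all of the keys leaving a layer are disclosed, disclose all of them.

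A gate consults its ranking only when all its candidates have $n$ samples, and by then their links have been tested. The players' utilities do not depend on $\kappa$. So the observer's information determines the next round's matching. Given that information, $\kappa$ is uniform over the *consistent* assignments, namely those that contain the disclosed keys and avoid the tested non-keys.

A *checkpoint* is a moment just before a round, a test, or an application of (i). At a checkpoint, a layer with an undisclosed outgoing key has fewer than $w/8$ disclosed ones. Also, a line or gate with an undisclosed key has at most $d/4$ tested links.

If some critical key is undisclosed, let $i$ be the least index such that the key of line $a_i$ is undisclosed. We call $a_i$ the *front*. The observer knows whether there is a front and which line it is.

**Lemma 2.** *At a checkpoint, the following hold conditionally on the observer's information.*

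*(a) Let $e$ be a link of a line $a$ whose key is undisclosed. Then $\Pr[e\in\kappa]\le4/d$, and*
$$\Pr[e\in\kappa\text{ and }a\text{ is critical}]\le\tfrac4d\Pr[a\text{ is critical}].$$

*(b) If $a_i$ is the front, then $\Pr[z\in\{a_{i+1},\dots,a_s\}]\le4h/w$ for every gate $z$.*

*Proof.* Take a consistent $\kappa$ with an undisclosed key from line $a$ to gate $b$. A *switch* at this key chooses another undisclosed key leaving the same layer, from a non-critical line $a'$ to a gate $b'$. It replaces the two keys by an untested link from $a$ to $b'$ and an untested link from $a'$ to $b$. The result is consistent.

Since $h+1\le2g\le w/8$, there are at least $w-w/8-h-1\ge3w/4$ choices of $a'$. Each offers $\mu^2$ pairs of links. Tested links of line $a$ spoil at most $\mu d/4$ of all these pairs, and tested links of gate $b$ spoil at most as many. So there are at least
$$\tfrac34w\mu^2-\tfrac12\mu d=\tfrac14w\mu^2$$
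switches.

(a) Switch at $e$. The result determines $a'$ and $b'$, and there are $\mu$ possibilities for the removed key from $a'$ to $b'$. Each result therefore arises in at most $\mu$ ways. Double counting gives the ratio $\mu/(w\mu^2/4)=4/d$.

If $a$ is critical, the switch changes no key on the orbit of $a_0$ before its first visit to $a$. So $a$ is still critical afterwards, and the same count gives the second inequality.

(b) Suppose $z=a_j$, where $j$ is the least such index in $(i,s]$. Switch at the key of the front, whose gate is $b=a_{i+1}$. The lines $a_{i+1},\dots,a_{j-1}$ are critical, and by the minimality of $j$ none of them is the front. Their keys therefore survive.

In the new permutation $\pi'$, the gate $b$ is thus one of $z,\pi'^{-1}(z),\dots,\pi'^{-(s-1)}(z)$. It also lies in the layer after the front, which leaves at most $h$ possibilities. Given $b$, the result determines $a'$ and $b'$, and there are at most $\mu^2$ possibilities for the two removed keys. The ratio is $h\mu^2/(w\mu^2/4)=4h/w$. □

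Call the first $n$ samples of each link *useful*, and put $S_0=\epsilon\,cw\,dn$. Fix $\tau\le T$. The observer stops after processing round $\tau$. It stops *early*, just before a round, if that round would bring the number of useful samples above $S_0$. Let $X$ be the number of critical keys disclosed when it stops.

**Lemma 3.** $\mathbb EX\le\dfrac{8\tau}{qn}+\dfrac s8$.

*Proof.* There are at most $S_0/n$ tests. Note that $hS_0/(wdn)=\epsilon s$.

Let $S^*$ count the useful samples on critical lines whose key is undisclosed at the start of the round. The front receives at most $m$ samples per round. By Lemma 2b, any other line with an undisclosed key is critical with conditional probability at most $4h/w$. Hence
$$\mathbb ES^*\le m\tau+4hS_0/w.$$
Let $Q^*$ count the tests on critical lines whose key is undisclosed at the time of the test. Then $Q^*\le S^*/n$. We bound the disclosures of critical keys according to their cause.

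- *Tests.* By Lemma 2a, these contribute at most $\frac4d\mathbb EQ^*$ in expectation.
- *Rule (i) for lines.* Each such disclosure follows $d/4$ tests counted in $Q^*$, so these contribute at most $\frac4dQ^*$.
- *Rule (i) for gates.* There are at most $4S_0/(dn)$ applications. By Lemma 2b, each discloses a critical key with conditional probability at most $4h/w$. The expected contribution is at most $16\epsilon s$.
- *Rule (ii).* Tests disclose at most $4S_0/(dn)$ keys in expectation, by Lemma 2a. Rule (i) discloses at most $8S_0/(dn)$. Each application of (ii) needs $w/8$ of these keys and discloses at most $h$ critical keys. The expected contribution is at most $96\epsilon s$.

The first two items sum to at most $8m\tau/(dn)+32\epsilon s$ in expectation. Since $d=mq$ and $144\epsilon=1/8$, the lemma follows. □

### A.3 FROM UNDISCLOSED KEYS TO REGRET

**Lemma 4.** *Suppose $n\le\tau\le sqn/64$ and $\Pr[\kappa\text{ is valid and the observer stops early}]\le1/4$. Then for some valid $\kappa$, some gate has regret at least $(\tau-n)/8$.*

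*Proof.* Let $\mathcal G$ be the event that $\kappa$ is valid and the observer does not stop early. Lemmas 1 and 3 give $\Pr[\mathcal G]\ge1/2$ and $\mathbb EX\le s/4$. So $\mathbb E[(s-X)\mathbf 1_{\mathcal G}]\ge s/4$.

For valid $\kappa$, the gates $a_1,\dots,a_s$ are distinct, and each has its first choice in $M^*$. Each loses a nonnegative amount in every round, and at least $1/2$ whenever it is not matched along its key. On $\mathcal G$, an undisclosed key has fewer than $n$ samples after $\tau$ rounds.

The expected total loss of these $s$ gates, on the event that $\kappa$ is valid, is therefore at least $\frac s4\cdot\frac{\tau-n}2$. Averaging over $\kappa$ and the gates proves the lemma. □

We apply Lemma 4 twice. Note that $sq/64\ge4$ and $\epsilon d\ge4$.

First take $\tau=\lfloor n\min\{sq/64,\epsilon d\}\rfloor$. The gates give at most $cw\tau\le S_0$ samples, so the observer never stops early. Hence
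$$\text{some gate has regret }\Omega(\min\{sq,d\}\,n).\tag{1}$$

Next take $\tau=\lfloor nsq/64\rfloor$, and suppose that every player has regret at most $\rho=\epsilon dn/16$ for every valid $\kappa$. Fix a valid $\kappa$.

At a gate outside $a_1,\dots,a_{cJ}$, the keeper has her first choice in $M^*$. She loses at least $1/2$ whenever the gate samples a link, so the gate gives at most $2\rho$ useful samples in expectation. The remaining gates number at most $8cg=8cw/m$, and each gives at most $dn$ useful samples. The expected total is at most
$$cw\,(2\rho+8dn/m)\le S_0/4.$$
Markov's inequality now verifies the hypothesis of Lemma 4. Hence
$$\text{some gate has regret }\Omega(sqn).\tag{2}$$

**Choice of parameters.** Given $x$ as in the theorem, put
$$m=\tfrac{64}\epsilon\lceil x\rceil,\qquad B=\Big\lfloor\frac{N-1}{m(m+1)}\Big\rfloor,\qquad q_0=\Big\lfloor\frac{L+5}8\Big\rfloor,$$
$$\mu=\min\{q_0,m\},\qquad g=\min\{\lfloor q_0/\mu\rfloor,B\},\qquad c=\lfloor B/g\rfloor.$$
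Since $x\le N^{1/3}$, a large enough $N_0$ ensures $B\ge4096$ and $B=\Theta(N/x^2)$. The construction fits in $N$ players because $cg\le B$. Moreover, $s\ge cg/8\ge B/16\ge256$.

We have $q\le q_0$, so valid markets have load at most $L$. The assumption on $\Delta$ keeps all utilities in $[0,1]$, so these markets lie in $\mathcal M(L)$.

We also have $q\ge\min\{q_0/2,Bm\}=\Omega(L)$, because $q_0\ge L/10$ and $Bm=\Theta(N/x)$ with $x\le N/L$. Therefore
$$d=\Omega(xL),\qquad sq=\Omega(NL/x^2),\qquad \tau\le NLn\le T.$$
Part (b) follows from (2). Part (a) follows from (1) with $x=\min\{N^{1/3},N/L\}$, since then $N/x^2\ge x$. □

## B PROOF OF THEOREM 2

### B.1 A RANDOM SET WITH SMALL DEFICIT

For a sound set $U$, let $Z(U)$ be its set of loose tips, and let $\lambda(U)$ be the number of light arms that appear in it. Holders are tips of distinct players, so
$$|Z(U)|=N-\lambda(U).\tag{3}$$

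A union of sound sets is sound. Indeed, a holder $e$ of the union is a holder, and hence a tip, of every member that contains it. In the other members its player's prefix ends before $e$. So $e$ is a tip of the union.

**Lemma 5.** *If $\mathcal F$ is nonempty, the set $U$ drawn in Step 3 satisfies $\mathbb E\,\delta(U,E)\le2H/x$ for every $E\in\mathcal F$.*

*Proof.* Take any $E_0,\dots,E_x\in\mathcal F$. Let $V$ be their union and $V_i$ the union without $E_i$. Let $y_i$ be the number of light arms that appear in $E_i$ only.

A tip counted by $\delta(V_i,E_i)$ is not a tip of $V$. With (3), this gives
$$\delta(V_i,E_i)\le|Z(V_i)\setminus Z(V)|=|Z(V)\setminus Z(V_i)|+y_i.$$

For $e\in Z(V)$, choose one member that contains $e$. If $e$ is light, also choose one that contains the holder of its arm in $V$. Then $e\in Z(V_i)$ unless $E_i$ is a chosen member. Thus $\sum_i|Z(V)\setminus Z(V_i)|\le2|Z(V)|$.

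Next, $\sum_{i\ge1}y_i\le\lambda(V)-\lambda(E_0)$ and $y_0\le\lambda(V)-\lambda(E_1)$. By (3), each right-hand side is at most $H-|Z(V)|$. Altogether,
$$\sum_{i=0}^x\delta(V_i,E_i)\le2H.$$

Now draw the $E_i$ independently from any distribution on $\mathcal F$. By symmetry, $\mathbb E\,\delta(V_0,E_0)\le2H/(x+1)$. So against every distribution of $E$, some union of $x$ members has expected deficit at most $2H/x$. The minimax theorem for finite games completes the proof. □

### B.2 REMOVING THE DEFICIT

**Lemma 6.** *Suppose $\ell$ is at least the load and $U$ is sound. In any run of GS, the player who issues the first proposal outside $U$ is counted by $\delta(U,P^*)$. A walk from her preserves soundness and never increases this deficit. It decreases the deficit with probability at least $1/2$, and its new heavy pairs have degree at most $2\ell$.*

*Proof.* All first choices lie in $U$. So this player was rejected at her tip in favor of an earlier proposal, which lies in $U$. Her tip is therefore not a holder, and her prefix in $P^*$ is longer.

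A walk extends only loose players, so it preserves soundness. The other loose players of $U$ keep their tips and remain loose. At any stage, the only further loose player is the current one. Hence the deficit decreases by one, unless the walk finishes with a current player whose prefix is longer in $P^*$. In that case it is unchanged.

That case is impossible if there is no current player, or if she has all $\ell$ of her pairs. If the walk is undone to one of $2\ell$ pairs at a heavy arm, that pair is the current player's tip. At most $\ell$ of the $2\ell$ pairs lie in $P^*$. So with probability at least $1/2$, her tip is beyond her prefix in $P^*$.

The degree bound follows from the stopping rule. □

Whenever Algorithm 1 returns, it has run GS on true comparisons, so it returns $M^*$. Steps 2–4 use at most $x\ell+x\ell+16x\cdot2\ell=34x\ell$ sessions. Step 1 uses at most $N\le x\ell$. The total is always at most $69N$.

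Suppose $\ell\ge L$. By Lemmas 5 and 6, the expected number of walks needed in Step 4 is at most $4H/x=4N/x^2\le4x$. The iteration therefore fails with probability at most $1/4$.

Let $\ell_0<2L$ be the first power of two that is at least $L$. The expected number of sessions is at most
$$34x\Big(2\ell_0+\sum_{i\ge1}4^{-i}2^i\ell_0\Big)\le204\,xL.$$
It is thus $O(\min\{N,LN^{1/3}\})$.

### B.3 IMPLEMENTATION IN THE BANDIT MODEL

We may assume $T\ge K$, since otherwise the bounds are trivial. We work on $\mathcal E\cap\mathcal E^a$, whose failure contributes at most $4NK$ rounds in expectation.

**Communication.** The players obtain indices in $N$ rounds by the procedure of Zhang and Fang [2024]: each pulls arm 1 until she is accepted, and then moves to arm 2. The player with index 1 coordinates. To broadcast a bit, the sender pulls arm 1 or arm 2 while everyone else pulls arm 2. Neither procedure depends on how arms choose.

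**Players' preferences.** In epoch $i=1,2,\dots$, round-robin play brings every pair to at least $\lceil4^{i+1}\log T\rceil$ samples. All players' estimation errors are then below $2^{-i}$. Each player broadcasts whether all her empirical gaps are at least $3\cdot2^{-i}$, and the epochs end when everyone says yes.

At that point all lists are correct and $2^{-i}<\Delta$. Everyone says yes once $5\cdot2^{-i}\le\Delta$, so the final epoch has $2^{-i}>\Delta/10$. The epochs take $O(K\log T/\Delta^2)$ rounds.

The players then broadcast their lists. The session length is set to $\lceil RD^24^i\log T\rceil$, which lies between $n$ and $100n$.

**Sessions.** The coordinator completes each session's matching to cover all players, which is possible as $K\ge N$, and broadcasts it.

She inserts each newly taught pair into its arm's known ranking by binary search. For one comparison, the two players pull that arm, all others pull a different arm, and one of the two broadcasts her result. Local rationality makes the answer correct.

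There are $O(N^2)$ sessions and at most $N^2$ taught pairs, both here and in Appendix C. The lists, announcements and comparisons therefore take $O(K^3\log K)$ rounds. Since $\Delta\le1/(K-1)$ and $T\ge K$, this is $O(K\log T/\Delta^2)$, and so is $4NK$.

Once the returned matching is announced, every round realizes $M^*$. Each earlier round costs a participant at most 1. Theorem 2 follows. □

## C OMITTED PROOFS IN SECTION 4

*Proof of Theorem 3.* We use the implementation of Appendix B.3. Run Steps 2 and 3 with $\ell=L$ and the given $x$, which takes at most $2xL$ sessions. Replace Step 4 as follows.

**Short walks.** A walk that has not otherwise ended also ends once it has added $4xL$ heavy pairs. It is then undone to a uniformly chosen one of them.

**Quotas.** Of the pairs that walks add to $U$ at a heavy arm, only the first $xL$ are scheduled for teaching. An arm that receives more is *exhausted*.

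**Interleaving.** We maintain one run of GS, in which an issued proposal is *pending* until its pair is taught.

- In odd sessions, every arm with a pending proposal is taught one of them.
- Even sessions teach the scheduled pairs of the latest walk.
- Whenever no scheduled pair is waiting and some issued proposal lies outside $U$, we start a walk from the player of the earliest such proposal.
- A player whom GS currently holds at an arm pulls that arm, unless she or the arm belongs to a pair being taught.

We stop when GS ends. Each odd session teaches a new pair of $P^*$, so there are $O(N^2)$ sessions.

*Number of walks.* Call a walk *productive* if it decreases the deficit or retains at least $xL$ new heavy pairs of $P^*$. As in Lemma 6, no walk increases the deficit, and a walk that ends by one of the original rules is productive with probability at least $1/2$.

Consider a walk that ends by the new rule. If at most half of its $4xL$ heavy pairs lie in $P^*$, the deficit decreases with probability at least $1/2$. Otherwise, with probability $1/4$ the chosen pair is among the last $xL$, and then at least $xL$ heavy pairs of $P^*$ are retained.

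The set $P^*$ has at most $HL$ heavy pairs. By Lemma 5, the number $W$ of walks therefore satisfies
$$\mathbb EW\le4\,(2H/x+H/x)=12N/x^2.$$

*Arms.* At most $2LW$ even sessions are spent on walks. Each walk adds at most $4xL$ heavy pairs, so at most $4W$ arms are exhausted.

If an even session has nothing to teach, every pending proposal is an untaught pair of $U$, and hence belongs to an exhausted arm. The next odd session teaches one of them. Exhausted arms have at most $4LW$ pairs in $P^*$, so there are at most $4LW$ such even sessions.

The expected total number of sessions is at most $2xL+12L\,\mathbb EW+1=O(NL/x^2)$, where we used $x^3\le N$. This bounds the arms' regret.

*Players.* A player alone at the arm that holds her earns at least her stable utility. After the first $2xL$ sessions, she can lose only in the following sessions.

- Her proposal is pending. She issues at most $L$ proposals, and each waits at most $L$ odd sessions. This accounts for at most $2L^2$ sessions.
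- One of her own pairs is taught for a walk. This happens at most $L$ times.
- The arm that holds her is being taught. There are at most $L$ such arms, and each is taught at most $xL+L$ times at this stage.

The total is $O(xL^2)$ sessions. □

*Proof of Proposition 1.* Use the utility scale and noiseless rewards of Section 3.2. Let each arm accept its lowest-numbered candidate, unless all its candidates have $n$ samples, in which case it accepts the best one.

In market $\nu$, player $j$ ranks arm $j$ first and all arms rank the players by number. Its load is 1. Market $\nu'$ differs only in that players $2,\dots,N$ also rank arm 1 first.

Player 1 is never rejected in either market. So the number $A$ of rounds she spends away from arm 1 has the same distribution in both. If $\mathbb EA\ge(N-1)n/2$, her regret in $\nu$ is at least $(N-1)n/4$.

Suppose instead that $\mathbb EA<(N-1)n/2$. In $\nu'$, at most $A/n$ other players obtain $n$ samples at arm 1. Hence some player $j\ge2$ obtains them with probability at most $1/2$.

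Move $j$ to the top of arm 1's list, so that arm 1 becomes her stable partner. The players' histories agree with those in $\nu'$ until $j$ has $n$ samples there. Her regret in the new market is therefore at least $(T-n)/4$. □
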